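# Learning Objectives Before the Deadline: Algebraic Characterizations of Identifiability from Truncated Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) can often recover a time-invariant reward, up to a constant, from one entropy-regularized expert with a finite horizon. The known conditions for this assume that the expert is watched until the deadline. This paper determines what remains identifiable when the last $k$ steps are not recorded. We give necessary and sufficient conditions for identifying every reward, almost every reward, and almost every reward up to finitely many candidates. These conditions are the same for all $k\ge1$. Testing the first is equivalent to the even directed cycle problem for deterministic dynamics, and is coNP-complete in general. We also compute the dimension of the ambiguity that truncation creates. In a three-state example that is identifiable from complete demonstrations, almost every reward has at least $2^k$ explanations.

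**Keywords:** inverse reinforcement learning, identifiability, truncated demonstrations, soft Bellman operator

## 1. Introduction

Inverse reinforcement learning (IRL) infers a reward from the behavior of an agent that optimizes it (Ng and Russell, 2000). Over an infinite horizon, potential shaping changes the reward and leaves the behavior intact (Ng et al., 1999). A deadline can remove this ambiguity (Kim et al., 2021; Cao et al., 2021). Shehab et al. (2024) showed that the rewards explaining a finite-horizon, entropy-regularized policy are translates of one another by a subspace $\mathcal K_\Gamma$, computed from a block matrix $\Gamma$ with one block row per time step.

Only the last block row of $\Gamma$ excludes shaping. That row describes the final action, whose effect on the next state no longer matters to the agent. Yet a recording may stop while a task is in progress, and a study of workers may end before they retire. This raises a question: *must the expert be observed until the deadline, or is it enough to know when the deadline is?* Deleting rows of $\Gamma$ does not answer it. The unrecorded steps are governed by the same reward as the recorded ones, and this is a nonlinear constraint.

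Our contribution has three parts. First, we describe the equivalence class of a reward under truncation and compute its generic dimension. Second, we characterize three notions of identifiability for arbitrary finite dynamics and initial distributions. The main result, Theorem 7, shows that only two mechanisms can make almost every reward identifiable: a sign condition on determinants, and a simplex structure that generalizes deterministic dynamics. Third, we study the complexity of these conditions and apply them to examples. The stochastic grid world of Shehab et al. (2024) loses identifiability on an open set of rewards as soon as one step is missing, whereas its noiseless version loses it only on a null set.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbf 1$ for a vector of ones, $e_s$ for a standard basis vector, and $\mathtt{ran}(\mathbf 1)$ for the line of constant vectors. A dot denotes the inner product, or the pairing of a space $W$ with its dual $W^*$. Inequalities between vectors are entrywise. "Almost every" refers to Lebesgue measure.

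### 2.2. Markov Decision Processes

Consider a Markov decision process (MDP) with a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $m$ actions, an initial distribution $\mu_0$, a discount factor $\gamma\in(0,1]$ and a horizon $T$. The vector $p_{s,a}\in\mathbb R^n$ is the distribution of the next state after action $a$ in state $s$. All of these are known. The reward $r\in\mathbb R^{mn}$ is unknown, and the expert maximizes

$$\mathbb E\Big[\sum_{t=0}^{T-1}\gamma^t\big(r(s_t,a_t)+\lambda\mathcal H(\pi_t(\cdot|s_t))\big)\Big],$$

where $\mathcal H$ is the entropy. Rescaling rewards, we take $\lambda=1$.

For $q\in\mathbb R^{mn}$, let $P_q$ be the $n\times n$ matrix whose row $s$ is $\sum_a q(s,a)p_{s,a}^\intercal$. A *mixed rule* $\pi$ assigns an action distribution to each state, and $P_\pi$ is its transition matrix. A *pure rule* is a map $\sigma:\mathcal S\to\mathcal A$, identified with its indicator vector. The soft Bellman operator and its associated rule are

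$$B_r(v)(s)=\log\sum_a e^{r(s,a)+\gamma p_{s,a}\cdot v},\qquad \pi[r,v](s,a)=e^{r(s,a)+\gamma p_{s,a}\cdot v-B_r(v)(s)}.$$

Let $\mathtt{Access}_t$ be the set of states reachable at time $t$. On this set, the optimal policy is $\pi_t=\pi[r,B_r^{T-1-t}(0)]$ (Cao et al., 2021). Differentiation gives

$$DB_r(v)=\gamma P_{\pi[r,v]}.\tag{1}$$

The shaping of $r$ by a potential $\varphi\in\mathbb R^n$ is $r^\varphi(s,a)=r(s,a)+\gamma p_{s,a}\cdot\varphi-\varphi(s)$. By substitution,

$$B_{r^\varphi}^j(v)=B_r^j(v+\varphi)-\varphi,\qquad \pi[r^\varphi,v]=\pi[r,v+\varphi].\tag{2}$$

Let $\mathcal K_w$ denote the subspace $\mathcal K_\Gamma$ at horizon $w$. It consists of the $d\in\mathbb R^{mn}$ for which there are $\nu_0,\dots,\nu_w\in\mathbb R^n$ with $\nu_w=0$ and

$$d(s,a)=\nu_t(s)-\gamma p_{s,a}\cdot\nu_{t+1}\qquad(0\le t<w,\ s\in\mathtt{Access}_t,\ a\in\mathcal A).\tag{3}$$

Two rewards induce the same trajectory distribution at horizon $w$ if and only if their difference lies in $\mathcal K_w$ (Shehab et al., 2024, Corollary 8). Complete demonstrations at horizon $w$ therefore identify all rewards up to a constant exactly when $\mathcal K_w=\mathtt{ran}(\mathbf 1)$.

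### 2.3. Truncated Equivalence and Identifiability

A *truncated model* has horizon $T=w+k$, where the first $w\ge1$ steps are recorded and the last $k\ge1$ are hidden.

**Definition 1 (Truncated Equivalence)** *Two rewards are truncated equivalent if their optimal policies at horizon $w+k$ induce the same distribution of $(s_0,a_0,\dots,a_{w-1},s_w)$. The class of $r$ is denoted by $[r]$. The reward $r$ is* identified *if $[r]=r+\mathtt{ran}(\mathbf 1)$.*

These classes are no longer translates of one subspace, so some rewards may be identified while others are not.

**Definition 2 (Identifiability)** *A truncated model is:*

i. finitely identifiable *if, for almost every $r$, the class $[r]$ is finite modulo constants;*

ii. generically identifiable *if almost every reward is identified;*

iii. strongly identifiable *if every reward is identified.*

Each notion implies the preceding one. Section 5 shows that neither implication can be reversed.

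## 3. Algebraic Characterizations of Identifiability

### 3.1. The Truncated Equivalence Class

Define

$$F(r)=r^{\,B_r^k(0)},\qquad \Phi_k(r)=\{\varphi\in\mathbb R^n\mid B_r^k(\varphi)=B_r^k(0)\}.$$

Thus $F(r)$ is $r$ shaped by the value of the hidden steps. Note that $0\in\Phi_1(r)\subseteq\Phi_k(r)$.

**Proposition 3** *We have $\hat r\in[r]$ if and only if $F(\hat r)-F(r)\in\mathcal K_w$. Moreover:*

i. *If $\mathcal K_w\ne\mathtt{ran}(\mathbf 1)$, then $[r]$ is infinite modulo constants for all $r$ in an open set of full measure.*

ii. *If $\mathcal K_w=\mathtt{ran}(\mathbf 1)$, then $(\varphi,c)\mapsto r^\varphi+c\mathbf 1$ is a bijection from $\Phi_k(r)\times\mathbb R$ onto $[r]$.*

**Proof** See Appendix A.1. ■

An analyst who mistakes the end of the recording for the deadline therefore obtains a perfect fit, with the shaped reward $F(r)$. Recovering $r$ requires inverting the soft Bellman operator.

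### 3.2. Dimension and Finite Identifiability

Define the following maximum over pure rules:

$$\rho_k=\max_{\sigma_1,\dots,\sigma_k}\mathtt{rank}(P_{\sigma_1}\cdots P_{\sigma_k}).$$

**Theorem 4** *For almost every $r$, the derivative of $B_r^k$ has rank $\rho_k$ at every point of $\Phi_k(r)$, and $\Phi_k(r)$ is an analytic manifold of dimension $n-\rho_k$. This manifold is finite if $\rho_k=n$. In addition, $\rho_k=\max_\pi\mathtt{rank}(P_\pi^k)$ over mixed rules, so $\rho_k=\rho_n$ for all $k\ge n$.*

**Proof** See Appendix A.2. ■

Call the model *regular* if $P_\sigma$ is invertible for some pure rule $\sigma$, or equivalently if $\rho_k=n$. Proposition 3 and Theorem 4 give the first characterization.

**Corollary 5** *A truncated model is finitely identifiable if and only if it is regular and $\mathcal K_w=\mathtt{ran}(\mathbf 1)$.*

### 3.3. Blocks and Generic Identifiability

For $X\subseteq\mathcal S$, let $U(X)=\mathtt{span}\{p_{s,a}\mid s\in X,\ a\in\mathcal A\}$. By the theorem of Rado (1942), the model is regular if and only if $\dim U(X)\ge|X|$ for all $X$. In a regular model, call $X$ *tight* if equality holds, and fix any maximal chain of tight sets

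$$\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_\ell=\mathcal S.$$

The *blocks* are the sets $C_i=X_i\setminus X_{i-1}$. The quotient $W_i=U(X_i)/U(X_{i-1})$ has dimension $|C_i|$. For $s\in C_i$, let $\bar p_{s,a}$ be the image of $p_{s,a}$ in $W_i$. Fix a basis of $W_i$ and put

$$f_i(q)=\det\Big(\sum_a q(s,a)\,\bar p_{s,a}\Big)_{s\in C_i}.$$

In a basis adapted to the chain, $P_q$ is block triangular. Hence

$$\det P_q=\beta\prod_{i=1}^\ell f_i(q)\qquad\text{for a constant }\beta\neq0.\tag{4}$$

**Definition 6 (Coherent and Simplicial Blocks)** *The block $C_i$ is:*

i. coherent *if the nonzero values of $f_i$ on pure rules all have the same sign;*

ii. simplicial *if there are a set $\mathcal V\subset W_i$ of $|C_i|+1$ affinely independent points, and a point $o_s\in\mathcal V$ for each $s\in C_i$, such that $o_s+\bar p_{s,a}\in\mathcal V$ for all $s\in C_i$ and $a\in\mathcal A$.*

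In a coherent block, the Jacobian of the Bellman equations never becomes singular. In a simplicial block it may, but the equations become linear after an exponential change of variables. The next theorem shows that these are the only sources of generic uniqueness.

**Theorem 7** *A truncated model is generically identifiable if and only if it is regular, $\mathcal K_w=\mathtt{ran}(\mathbf 1)$, and every block is coherent or simplicial. If this condition fails, some nonempty open set of rewards contains no identified reward.*

**Proof** See Appendix A.3. ■

### 3.4. Determinant Signs and Strong Identifiability

When every reward must be identified, only the first mechanism survives.

**Theorem 8** *A truncated model is strongly identifiable if and only if it is regular, $\mathcal K_w=\mathtt{ran}(\mathbf 1)$, and*

$$\det P_\sigma\,\det P_{\sigma'}\ge0\qquad\text{for all pure rules }\sigma,\sigma'.\tag{5}$$

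**Proof** See Appendix A.4. ■

The factors in (4) involve disjoint sets of states, so (5) says that every block is coherent. None of the three characterizations involves $k$. For a fixed recording length, a model that tolerates one hidden step tolerates any number of them.

## 4. Deterministic Models and Computational Complexity

A deterministic model has a transition graph, with an arc $s\to s'$ whenever some $p_{s,a}$ equals $e_{s'}$. A *cycle cover* is a permutation $\theta$ of $\mathcal S$ such that every $s\to\theta(s)$ is an arc.

**Corollary 9** *Consider a deterministic truncated model with $\mathcal K_w=\mathtt{ran}(\mathbf 1)$.*

i. *$\rho_k$ is the largest number of walks of length $k$ of which no two occupy the same state at the same time.*

ii. *Finite and generic identifiability are both equivalent to the existence of a cycle cover.*

iii. *Strong identifiability holds if and only if cycle covers exist and all have the same sign. If every state has a self-loop, this means that no simple directed cycle has even length.*

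**Proof** See Appendix B.1. ■

For the complexity statements, the data are rational and $w$ is written in unary.

**Theorem 10** *For truncated models, the following hold.*

i. *Computing $\rho_k$ and deciding finite identifiability take polynomial time.*

ii. *For deterministic dynamics, deciding strong identifiability is polynomial-time equivalent to detecting an even directed cycle, and therefore takes polynomial time.*

iii. *In general, deciding strong identifiability is coNP-complete, already with two actions. Deciding generic identifiability is coNP-hard, already with three actions. Both hardness results hold with $w=2$, $k=1$ and $\mathcal K_2=\mathtt{ran}(\mathbf 1)$.*

**Proof** See Appendix B.2. ■

With complete demonstrations, strong identifiability is a polynomial-time rank test (Shehab et al., 2024). The hardness is caused by the single missing step.

## 5. Examples

Suppose that all states are accessible at all times and $w\ge2$. The last two steps of (3) show that each $d\in\mathcal K_w$ has the form $d(s,a)=x(s)$, where

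$$p_{s,a}\cdot x\ \text{ does not depend on }a,\text{ for every }s.\tag{6}$$

Thus $\mathcal K_w=\mathtt{ran}(\mathbf 1)$ whenever (6) forces $x$ to be constant. This applies to the star, the triangle and the noiseless grid below, for which we take $\mu_0$ of full support and $w\ge2$.

### 5.1. A Star and a Triangle

Consider a star with $n\ge3$ states. At the hub, the agent may stay or move to any leaf. From a leaf, every action returns to the hub. Corollary 9 gives $\rho_k=2$. Complete demonstrations identify every reward, but one hidden step generically creates $n-2$ dimensions of ambiguity.

Next, consider three states on a circle and two actions, clockwise and counterclockwise. Each move fails with probability $\varepsilon\in[0,1)$, so that $p_{s,\pm}=\varepsilon e_s+(1-\varepsilon)e_{s\pm1}$.

**Proposition 11** *The truncated triangle is strongly identifiable if $\varepsilon=0$ or $\varepsilon\ge1/2$. If $0<\varepsilon<1/2$, it is finitely identifiable, but for almost every $r$ the class $[r]$ has at least $2^k$ elements modulo constants.*

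**Proof** See Appendix B.3. ■

For an explicit ambiguity, take $\gamma=1$, $\varepsilon=1/4$, $x=(\sqrt5-1)/2$ and $\varphi=(4\log x)e_1$. The entries of $B_0(\varphi)$ are $\log(2x)$ and $\log(1+x^3)$, which are equal. By (2), the zero reward shaped by $\varphi$ makes the expert act uniformly at random at every step except the last.

### 5.2. Grid Worlds

Consider the noiseless $5\times5$ grid with four moves, where a move into the boundary leaves the agent in place. Fixing a corner and tiling the other cells with dominoes gives a cycle cover. Replacing a boundary domino by two self-loops reverses its sign. The truncated model is therefore generically identifiable, but not strongly identifiable.

Now consider the unobstructed stochastic grid, which Shehab et al. (2024) found to be strongly identifiable from complete demonstrations. The move from $s$ toward an adjacent cell $u$ has outcome

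$$p_{s,u}=0.9\,e_u+0.1\,N_s,$$

where $N_s$ is a distribution whose support consists of $s$ and its neighbors. Moves into the boundary may have arbitrary outcomes.

**Proposition 12** *This model is regular and has one block, which is neither coherent nor simplicial. Hence, for all $\mu_0$, $\gamma$, $w$ and $k\ge1$, a nonempty open set of rewards is not identified.*

**Proof** See Appendix B.4. ■

## 6. Related Works

The closest results concern complete demonstrations. Kim et al. (2021) treat deterministic models, Cao et al. (2021) allow stochastic dynamics and a known terminal reward, and Shehab et al. (2024) compute the equivalence classes on which Proposition 3 builds. Shehab et al. (2025) study time-varying rewards. They use the fact that fitting a time-invariant reward on an interval is feasible regardless of the value at the end of that interval, which is related to our map $F$. Schlaginhaufen and Kamgarpour (2026) extend identifiability up to shaping to Borel spaces. In econometrics, Arcidiacono and Miller (2020) study panels that end before the horizon, using restrictions such as payoff normalizations and finite dependence, and Bajari et al. (2016) exploit a terminating action. To our knowledge, necessary and sufficient conditions were not known for an unrestricted time-invariant reward with a known but unobserved deadline.

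Several tools come from other fields. Given Proposition 3, Theorem 8 is an instance of the injectivity criteria for generalized polynomial maps of Craciun and Feinberg (2005) and Müller et al. (2016), and our short proof follows their rescaling idea. Those criteria require uniqueness for all coefficients. Theorem 7 requires it only for almost all coefficients, and has a different answer. Its proof uses the classification of complex polynomial systems with one solution by Esterov and Gusev (2015), together with additional arguments for real exponents and positive solutions. The blocks are a decomposition of Dulmage–Mendelsohn type (Murota, 2000).

Lemma 13 is a variant of results on ranks of matrix powers by Poljak (1989), for zero patterns, and Iwata and Takamatsu (2011), for mixed matrices. We prove the form we need with a potential argument from valuated matroid intersection (Murota, 2000). The link between determinant signs, even cycles and Pólya's permanent problem is classical (Vazirani and Yannakakis, 1989; Robertson et al., 1999; McCuaig, 2004).

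## 7. Conclusion

We characterized when knowing an expert's deadline can replace observing it. Beyond the linear condition for complete demonstrations, finitely many candidates require one invertible pure rule, generic uniqueness requires coherent or simplicial blocks, and uniqueness for every reward requires coherent blocks. The results assume the exact distribution of the recorded steps. We have not determined the sample complexity of recovery, or a matching upper bound for the complexity of testing generic identifiability.

## Appendix A. Proofs

### A.1. Proof of Proposition 3

**Proof** By (2), the optimal rule for $r^\varphi$ at time $t$ and horizon $w$ is $\pi[r,B_r^{w-1-t}(\varphi)]$. For $\varphi=B_r^k(0)$, this is the optimal rule for $r$ at time $t$ and horizon $w+k$. The recorded distribution is thus the complete horizon-$w$ distribution of $F(r)$, which gives the first assertion.

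*(i)* Since $\mathbf 1\in\mathcal K_w$, we have $\dim\mathcal K_w\ge2$. The classes are the fibers of the analytic map $r\mapsto F(r)+\mathcal K_w$, whose rank is at most $mn-2$. Its rank is maximal on an open set of full measure. By the constant rank theorem, the fiber through each point of that set contains a manifold of dimension at least two.

*(ii)* We first claim that if $\gamma p_{s,a}\cdot x-x(s)=c$ for all $s,a$, then $x$ is constant. For $\gamma<1$, any pure rule gives $x=c(\gamma P_\sigma-I)^{-1}\mathbf 1=c\mathbf 1/(\gamma-1)$. For $\gamma=1$, evaluation at a maximum and a minimum of $x$ gives $c=0$. Then $\nu_t=(w-t)x$ solves (3) with $d(s,a)=x(s)$, so $x$ is constant by hypothesis.

Write $\equiv$ for equality modulo constants. If $F(\hat r)\equiv F(r)$, then $\hat r\equiv r^\varphi$ for some $\varphi$, because $F$ acts by shaping. For any $\hat r\equiv r^\varphi$, (2) gives $F(\hat r)\equiv r^{B_r^k(\varphi)}$. By the claim, such an $\hat r$ lies in $[r]$ exactly when $B_r^k(\varphi)\equiv B_r^k(0)$, and $\hat r$ determines $\varphi$ modulo constants. Finally, $B_r^k(\varphi+c\mathbf 1)=B_r^k(\varphi)+\gamma^kc\mathbf 1$, so exactly one representative of $\varphi$ lies in $\Phi_k(r)$. ■

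### A.2. Proof of Theorem 4

The $k$ factors of $DB_r^k$ depend on one common reward, so they cannot be chosen independently. The following lemma shows that this does not lower the maximal rank.

**Lemma 13** *Let $A(x)=A_0+\sum_{i=1}^Mx_iu_iv_i^\intercal$, with $A_0\in\mathbb R^{n\times n}$ and $u_i,v_i\in\mathbb R^n$. There is $x\in\mathbb R^M$ such that*

$$\mathtt{rank}\,A(x)^k\ \ge\ \mathtt{rank}\big(A(x^0)\cdots A(x^{k-1})\big)\qquad\text{for all }x^0,\dots,x^{k-1}\in\mathbb R^M.$$

**Proof** Let $\mathcal O=\mathbb R[[\zeta]]$, and let $\mathrm{val}$ denote the order of a Laurent series in $\zeta$. All dimensions below are over $\mathbb R$. Choose $x$ and $Y\in\mathbb R^{n\times n}$ to minimize

$$\delta=\mathrm{val}\det H,\qquad H=A(x)-\zeta I+\zeta^kY.$$

The minimum is finite, as $Y=0$ shows. Translating the parameters, assume that $x=0$. The space $\mathcal O^n/H\mathcal O^n$ has dimension $\delta$. It maps onto $\mathcal O^n/\big((A_0-\zeta I)\mathcal O^n+\zeta^k\mathcal O^n\big)\cong\mathbb R^n/A_0^k\mathbb R^n$. Hence $\delta\ge n-\mathtt{rank}A_0^k$, and it suffices to show that every product in the statement has nullity at least $\delta$.

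*Step 1: potentials.* Append the $n^2$ pairs $(\zeta^ke_a,e_b)$ to the list of pairs $(u_i,v_i)$, and put $G_{ij}=v_i^\intercal H^{-1}u_j$. For every real vector $\xi$,

$$\det\Big(H+\sum_i\xi_iu_iv_i^\intercal\Big)=\det H\cdot\det(I+\mathrm{diag}(\xi)G)$$

has order at least $\delta$, by minimality. Comparing coefficients in $\xi$, every principal minor of $G$ has nonnegative order.

Give the arc $i\to j$ the weight $\mathrm{val}\,G_{ij}$. We claim that no cycle has negative weight. Otherwise, let $Z$ be a smallest vertex set of a negative cycle, and let $C$ be a cycle through all of $Z$ of least weight $\omega<0$. The principal minor on $Z$ has nonnegative order, so another permutation $C'$ of $Z$ has weight at most $\omega$. Shorter cycles are nonnegative, so $C'$ is a single cycle of weight $\omega$.

An arc of $C'$ outside $C$, together with a path in $C$, forms a shorter cycle. The remaining arcs of the multiset $C+C'$ split into cycles. There are fewer than $2|Z|$ of these arcs, so at most one of the cycles covers $Z$. Adding weights gives $2\omega\ge\omega$, a contradiction.

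Let $\kappa_i$ be the least weight of a possibly empty walk from $i$. These integers satisfy $\mathrm{val}\,G_{ij}+\kappa_j\ge\kappa_i$.

*Step 2: an invariant module.* Put $L=\sum_j\zeta^{\kappa_j}H^{-1}u_j\,\mathcal O$. This module has rank $n$ because of the appended pairs, and

$$v_i^\intercal L\subseteq\zeta^{\kappa_i}\mathcal O,\qquad \zeta^{\kappa_i}u_i\,\mathcal O\subseteq HL.\tag{7}$$

Shift all $\kappa_i$ by one integer so that $L\subseteq\mathcal O^n$ and some element of $L$ has a coordinate $b$ of order zero. Applying (7) to the pairs $(\zeta^ke_a,e_b)$ gives $\zeta^k\mathcal O^n\subseteq HL$. It follows that $(A_0-\zeta I)L\subseteq HL\subseteq\mathcal O^n$.

*Step 3: time-varying products.* Define a linear map $\Theta$ on $\mathcal O^n/\zeta^k\mathcal O^n$ by

$$\Theta\Big(\sum_{t<k}y_t\zeta^t\Big)=\sum_{t<k}\big(A(x^t)y_t-y_{t-1}\big)\zeta^t,\qquad y_{-1}=0.\tag{8}$$

Its kernel is isomorphic to that of $A(x^0)\cdots A(x^{k-1})$. We can write $\Theta y=(A_0-\zeta I)y+\sum_{i\le M}u_iD_i(v_i^\intercal y)$, where $D_i$ multiplies the coefficient of $\zeta^t$ by $x_i^t$. The maps $D_i$ do not decrease orders. By Step 2, $\Theta$ therefore sends the image of $L$ into $HL/\zeta^k\mathcal O^n$. Since $\dim(\mathcal O^n/HL)=\delta+\dim(\mathcal O^n/L)$,

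$$\mathtt{rank}\,\Theta\le\dim(HL/\zeta^k\mathcal O^n)+\dim(\mathcal O^n/L)=kn-\delta.\qquad■$$

**Proof** [of Theorem 4] By the Cauchy–Binet formula, a minor of $P_{\pi_1}\cdots P_{\pi_k}$ is affine in each row of each factor. It is therefore an average of the corresponding minors for pure rules. So such products have rank at most $\rho_k$, and by (1) so does $DB_r^k(\varphi)$ for all $r,\varphi$.

Fix an action $a_0$. The matrices $P_\pi$ have the form in Lemma 13, with parameters $\pi(s,a)$ for $a\ne a_0$ and rank-one terms $e_s(p_{s,a}-p_{s,a_0})^\intercal$. The maximal rank of $P_\pi^k$ is attained on a dense set of parameters. Thus some mixed rule $\pi>0$ has $\mathtt{rank}P_\pi^k=\rho_k$. This proves the last assertion, since ranks of powers stabilize by exponent $n$.

For $r=\log\pi$, we have $B_r(0)=0$ and $DB_r^k(0)=\gamma^kP_\pi^k$. By analyticity,

$$R^\circ=\{r\mid\mathtt{rank}\,DB_r^k(0)=\rho_k\}$$

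is an open set of full measure.

Let $\mathcal N$ be the set of $r$ for which the rank is below $\rho_k$ at some point of $\Phi_k(r)$. It is the projection of a closed set, hence measurable. Fix $r\in R^\circ$, put $g=B_r^k$, and let $Z$ be the null set on which $Dg$ has rank below $\rho_k$. By Sard's theorem in the form of Federer (1969, Theorem 3.4.3), $g(Z)$ has zero $\rho_k$-dimensional Hausdorff measure. Outside $Z$, the map $g$ is locally a submersion onto a manifold of dimension $\rho_k$. Hence $g^{-1}(g(Z))$ is null.

By (2), $g^{-1}(g(Z))=\{\varphi\mid r^\varphi\in\mathcal N\}$. Fubini's theorem now shows that $\{(r,\varphi)\mid r^\varphi\in\mathcal N\}$ is null. Each section of this set at fixed $\varphi$ is a translate of $\mathcal N$, so $\mathcal N$ is null.

For $r\notin\mathcal N$, the constant rank theorem applies at every point of $\Phi_k(r)$ and gives the stated dimension. If $\rho_k=n$, this set is discrete and definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), so the set is finite. ■

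### A.3. Proof of Theorem 7

For $u,v\in\mathbb R^n$, put $q=\pi[r,v]$ and $z=\gamma(u-v)$. Then $B_r(u)=B_r(v)$ if and only if

$$\sum_aq(s,a)\big(e^{p_{s,a}\cdot z}-1\big)=0\qquad\text{for all }s.\tag{9}$$

Let $\eta(x)=(e^x-1)/x$ and $\eta(0)=1$, so that $\eta>0$. Equation (9) can also be written as

$$P_{q'}z=0,\qquad q'(s,a)=q(s,a)\,\eta(p_{s,a}\cdot z).\tag{10}$$

By multilinearity, $f_i(q)=\sum_\sigma f_i(\sigma)\prod_{s\in C_i}q(s,\sigma(s))$, where the sum runs over pure rules on $C_i$. Thus $f_i$ does not vanish at any $q>0$ when $C_i$ is coherent.

We use three known facts about finite subsets $A_1,\dots,A_c$ of a lattice of rank $c$. Let $\mathrm{MV}$ be the normalized mixed volume of their convex hulls, which is an integer.

- **(F1)** $\mathrm{MV}>0$ if the hulls contain segments with linearly independent directions, one in each hull (Minkowski; see Esterov and Gusev, 2015, Section 1).
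- **(F2)** A Zariski-generic system of Laurent polynomials with these supports has exactly $\mathrm{MV}$ distinct solutions in $(\mathbb C^*)^c$ (Bernstein, 1975).
- **(F3)** If $\mathrm{MV}=1$, then for some $j\ge1$, there are $j$ hulls that are translates of faces of one $j$-dimensional lattice simplex of normalized volume one (Esterov and Gusev, 2015, Theorem 1).

**Lemma 14** *If $C_i$ is neither coherent nor simplicial, there are $y\in W_i^*\setminus\{0\}$ and $q>0$ on $C_i\times\mathcal A$ such that*

$$f_i(q)\ne0\qquad\text{and}\qquad\sum_aq(s,a)\big(e^{y\cdot\bar p_{s,a}}-1\big)=0\quad\text{for all }s\in C_i.$$

**Proof** Drop the index $i$, and put $c=|C|$ and $N=cm$. Maximality of the chain gives

$$\dim\mathtt{span}\{\bar p_{s,a}\mid s\in Y,\ a\in\mathcal A\}\ge|Y|+1\qquad(\emptyset\ne Y\subsetneq C).\tag{11}$$

*Step 1: directions with both signs.* Let $O$ be the open set of $y\in W^*$ such that, for each $s\in C$, the numbers $y\cdot\bar p_{s,a}$ include a positive and a negative one. We show that $O$ is nonempty. Suppose otherwise.

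If $q>0$ and $f(q)=0$, some $y\neq0$ satisfies $\sum_aq(s,a)\,y\cdot\bar p_{s,a}=0$ for all $s$. Let $Y$ be the set of states at which all the numbers $y\cdot\bar p_{s,a}$ vanish. Then $Y\ne C$ because $y\ne0$, and $Y\neq\emptyset$ because $y\notin O$.

For fixed $Y$, the possible lines $\mathbb Ry$ form a set of dimension at most $c-|Y|-2$, by (11). Each line imposes $c-|Y|$ independent linear equations on $q$. The semialgebraic set $\{q>0\mid f(q)=0\}$ therefore has dimension at most $N-2$, and cannot disconnect the positive orthant. So $f$ has one weak sign on that orthant and on its closure. This makes the block coherent, a contradiction.

*Step 2: complex solutions.* Let $\Lambda$ be the additive group generated by the vectors $\bar p_{s,a}$. It is free of some rank $d\ge c$. Put $\mathbb T=\mathrm{Hom}(\Lambda,\mathbb C^*)\cong(\mathbb C^*)^d$, and write $x^b$ for the value of $x$ at $b$. Define

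$$\mathcal I=\Big\{(x,q)\in\mathbb T\times\mathbb C^N\ \Big|\ \sum_aq(s,a)(x^{\bar p_{s,a}}-1)=0\text{ for all }s\in C\Big\}.$$

Split $\mathcal I$ into strata $\mathcal I_Y$ according to the set $Y$ of states with $x^{\bar p_{s,a}}=1$ for all $a$.

- $\mathcal I_\emptyset$ is a vector bundle of rank $N-c$ over a Zariski-open subset of $\mathbb T$. This subset contains the points $e^y:b\mapsto e^{y\cdot b}$ for $y\in O$.
- For $\emptyset\ne Y\subsetneq C$, (11) gives $\dim\mathcal I_Y\le(d-|Y|-1)+N-(c-|Y|)=d+N-c-1$.
- $\mathcal I_C=\{1\}\times\mathbb C^N$.

We claim that $f(q)$ does not vanish identically on $\mathcal I_\emptyset$.

Suppose first that $d>c$. Every irreducible component of $\mathcal I$ has dimension at least $d+N-c$, since there are $c$ equations. All strata other than $\mathcal I_\emptyset$ have smaller dimension, so $\mathcal I_\emptyset$ is dense in $\mathcal I$. As $f$ is not identically zero on $\mathcal I_C$, the claim follows.

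Suppose next that $d=c$, so that $\Lambda$ is a lattice in $W$. Take $A_s=\{0\}\cup\{\bar p_{s,a}\mid a\in\mathcal A\}$. Regularity and (F1) give $\mathrm{MV}\ge1$. If $\mathrm{MV}=1$, then (11) forces $j=c$ in (F3). The only lattice points of that simplex are its vertices, so the block would be simplicial. Hence $\mathrm{MV}\ge2$. By (F2), the system

$$\sum_a\tilde q(s,a)\,x^{\bar p_{s,a}}=h_s\qquad(s\in C)$$

has at least two solutions for all $(\tilde q,h)$ in a nonempty Zariski-open set $\mathcal G$.

Consider the map $(q,x_1)\mapsto(\tilde q,h)$ given by $\tilde q(s,a)=q(s,a)x_1^{-\bar p_{s,a}}$ and $h_s=\sum_aq(s,a)$. Its image is the set of solvable systems, so the preimage of $\mathcal G$ is nonempty and Zariski-open. We can thus choose $(q,x_1)$ in this preimage such that $f(q)\ne0$ and $q$ avoids the projections of the strata with $\emptyset\ne Y\subsetneq C$, which have dimension at most $N-1$. The resulting system has the solution $x_1$ and another solution $x_2$. The point $(x_2/x_1,q)$ lies in $\mathcal I$, and the only stratum available to it is $\mathcal I_\emptyset$. This proves the claim.

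*Step 3: positive solutions.* The set of base points $x$ for which $f$ is not identically zero on the fiber of $\mathcal I_\emptyset$ is Zariski-open. By Step 2, it is nonempty. The points $e^y$ with $y\in O$ are Zariski-dense in $\mathbb T$, because the functions $y\mapsto e^{y\cdot b}$, $b\in\Lambda$, are linearly independent on $O$. So for some $y\in O$, the polynomial $f$ is not identically zero on the fiber over $e^y$.

This fiber is a linear space defined over $\mathbb R$. Each of its defining equations has coefficients of both signs, and different equations involve different variables. Its positive points therefore form a nonempty open subset of its real points. Hence $f$ is nonzero at one of them. ■

**Proof** [of Theorem 7] *Sufficiency.* We claim that if $DB_r(v)$ is invertible and $B_r(u)=B_r(v)$, then $u=v$. With $q$ and $z$ as in (9), we show by induction that $z\perp U(X_i)$. Given $z\perp U(X_{i-1})$, the vector $z$ induces a functional $y$ on $W_i$.

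If $C_i$ is coherent, then $f_i(q')\ne0$, and (10) gives $y=0$.

If $C_i$ is simplicial, let $\psi$ be the linear part of the affine function that equals $e^{y\cdot o}$ at each $o\in\mathcal V$. Then

$$\psi\cdot\bar p_{s,a}=e^{y\cdot o_s}\big(e^{y\cdot\bar p_{s,a}}-1\big).$$

By (9), $\psi$ annihilates the vectors $\sum_aq(s,a)\bar p_{s,a}$ for $s\in C_i$. These form a basis of $W_i$, by (1) and (4). So $\psi=0$, which makes $y$ constant on $\mathcal V$ and gives $y=0$. This proves the claim.

For $r\in R^\circ$, regularity makes $DB_r(B_r^j(0))$ invertible for every $j<k$. Applying the claim $k$ times gives $\Phi_k(r)=\{0\}$. By Proposition 3, $r$ is identified.

*Necessity.* If $\mathcal K_w\ne\mathtt{ran}(\mathbf 1)$, Proposition 3(i) supplies the open set. Assume from now on that $\mathcal K_w=\mathtt{ran}(\mathbf 1)$. If the model is not regular, then $\Phi_k(r)$ has positive dimension near $0$ for all $r\in R^\circ$. It remains to treat a regular model with a block $C_i$ as in Lemma 14. Take $y$ and $q$ from that lemma, and a pure rule $\sigma$ with $P_\sigma$ invertible.

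The vectors $p_{s,\sigma(s)}$ with $s\notin X_i$ form a basis of a complement of $U(X_i)$. Choose $z_0$ orthogonal to these vectors and to $U(X_{i-1})$, and inducing $y$ on $W_i$. Let $q_\epsilon$ equal $q$ on $C_i$, and equal the indicator of $\sigma$ plus $\epsilon$ on all other states.

Consider (9) with weights $q_\epsilon$ and $z\in z_0+U(X_i)^\perp$. The equations for $s\in X_i$ hold throughout this affine space, which does not contain $0$. The other equations hold at $(\epsilon,z)=(0,z_0)$, and their derivative along $U(X_i)^\perp$ is invertible there. By the implicit function theorem, there is a solution $z\ne0$ for small $\epsilon>0$. By (4) and continuity, $P_{q_\epsilon}$ is invertible for small $\epsilon$.

Put $r=\log q_\epsilon$ and $\varphi=z/\gamma$. Then $B_r(\varphi)=B_r(0)$, and $DB_r(0)$ is invertible. For $r_0=r^\varphi$, (2) gives

$$B_{r_0}(-\varphi)=B_{r_0}(0),\qquad DB_{r_0}(-\varphi)=DB_r(0).$$

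By the implicit function theorem again, $\Phi_1(\hat r)$ contains a point near $-\varphi\ne0$ for every $\hat r$ near $r_0$. By Proposition 3, none of these rewards is identified. ■

### A.4. Proof of Theorem 8

**Proof** Regularity and $\mathcal K_w=\mathtt{ran}(\mathbf 1)$ are necessary by Corollary 5, so assume both. If (5) holds, every block is coherent, and $P_{q'}$ is invertible for all $q'>0$. By (10), every $B_r$ is injective, so $\Phi_k(r)=\{0\}$.

If (5) fails, $\det P_{q'}$ takes both signs on the positive orthant. Hence $P_{q'}z=0$ for some $q'>0$ and $z\neq0$. Put $r(s,a)=\log\big(q'(s,a)/\eta(p_{s,a}\cdot z)\big)$. Then (10), with its rows rescaled, gives $z/\gamma\in\Phi_1(r)$. So $r$ is not identified. ■

## Appendix B. Algorithmic Details and Examples

### B.1. Proof of Corollary 9

**Proof** *(i)* The rank of $P_{\sigma_1}\cdots P_{\sigma_k}$ is the number of distinct endpoints of the walks generated by these rules. Walks with distinct endpoints never meet. Conversely, walks that never meet can be generated by a common sequence of rules.

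*(ii)* The matrix $P_\sigma$ is invertible exactly when $\sigma$ induces a cycle cover. Each $U(X)$ is a coordinate subspace, so each $\bar p_{s,a}$ is zero or a coordinate vector of $W_i$. Every block is therefore simplicial, with $o_s=0$ and with $\mathcal V$ consisting of zero and the coordinate vectors. Apply Corollary 5 and Theorem 7.

*(iii)* The nonzero values of $\det P_\sigma$ are the signs of the cycle covers, so Theorem 8 applies. With all self-loops present, the identity is a cover. An even cycle extends by loops to an odd permutation, and every odd permutation contains an even cycle. ■

### B.2. Proof of Theorem 10

**Proof** The subspace $\mathcal K_w$ is computed from (3) by linear algebra.

*(i)* By Theorem 4, we may assume $k\le n$. Use the matrices $P_{\sigma_t}$ in (8). Each of the $kn$ rows of $\Theta$ is then chosen independently from a list of $m$ vectors, and the maximal rank of $\Theta$ is $kn-n+\rho_k$. Finding it is the intersection of a linear matroid with a partition matroid, which takes polynomial time (Edmonds, 1979).

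*(ii)* Find a cycle cover $\theta$ by bipartite matching, and reject if there is none. Replace each arc $s\to s'$ by $s\to\theta^{-1}(s')$. The new graph has all self-loops, and its covers have the original signs multiplied by that of $\theta$. It remains to test for an even directed cycle, which takes polynomial time (Robertson et al., 1999; McCuaig, 2004).

Conversely, even cycles can be sought in each strongly connected component of a graph. Add self-loops to such a component and view its arcs as actions, with repetitions as needed. For $\mu_0$ of full support, (6) gives $\mathcal K_2=\mathtt{ran}(\mathbf 1)$. By Corollary 9, the model is strongly identifiable exactly when the component has no even cycle.

*(iii)* The first two conditions of Theorem 8 are decidable in polynomial time, and two pure rules certify a failure of (5). So strong identifiability is in coNP.

Deciding whether all principal minors of a rational matrix $M\in\mathbb Q^{d\times d}$ are nonnegative is coNP-complete (Tseng, 2000). Scale $M$ by a positive number so that each row has $\ell_1$-norm below one. Put $n=d+1$, $u=\mathbf 1/n$ and $g_j=(e_j-e_n)/n$. Let $\mu_0=u$ and define

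$$p_{s,1}=u+g_s,\qquad p_{s,2}=u+\sum_jM_{sj}g_j\quad(s\le d),\qquad p_{n,1}=p_{n,2}=u.$$

These are probability vectors, and all states are accessible at all times. Since $I-M$ is invertible, (6) gives $g_j\cdot x=0$ for all $j$. Hence $\mathcal K_2=\mathtt{ran}(\mathbf 1)$.

In the basis $(g_1,\dots,g_d,u)$, the determinant of the rows of $P_\sigma$ is the principal minor of $M$ on $\{s\le d\mid\sigma(s)=2\}$. The empty minor equals one. By Theorem 8, the model is strongly identifiable exactly when all principal minors are nonnegative.

For generic identifiability, add the action $p_{s,3}=(p_{s,1}+p_{s,2})/2$ at every state. The new determinants are averages of old ones, so the validity of (5) is unchanged. An affinely independent set contains no three distinct collinear points. A simplicial block must therefore have $\bar p_{s,1}=\bar p_{s,2}$ at all of its states, which makes it coherent. By Theorems 7 and 8, generic and strong identifiability coincide for this model. ■

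### B.3. Proof of Proposition 11

**Proof** The two rules that rotate all states in one direction have determinant $\varepsilon^3+(1-\varepsilon)^3>0$. The other six have determinant $\varepsilon(2\varepsilon-1)$. Corollary 5 and Theorem 8 give the identifiability claims.

Now let $0<\varepsilon<1/2$ and define

$$h(v)(s)=\varepsilon v(s)+(1-\varepsilon)\max\{v(s-1),v(s+1)\}.$$

Both $h$ and $B_r$ induce maps of the plane $\mathbb R^3/\mathtt{ran}(\mathbf 1)$, and $B_r-\gamma h$ is bounded. The rays through $e_1,-e_3,e_2,-e_1,e_3,-e_2$, in this cyclic order, cut the plane into six sectors on which $h$ is linear. Modulo constants,

$$h(e_s)=-(1-2\varepsilon)e_s,\qquad h(-e_s)=-\varepsilon e_s.$$

So the six rays are sent to the rays through $-e_1,-e_3,-e_2,-e_1,-e_3,-e_2$. Each sector of angle $60^\circ$ is mapped bijectively onto one of angle $120^\circ$, with reversed orientation. Thus $h$ is proper and has degree $-2$.

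The straight-line homotopy from $\gamma h$ to $B_r$ is proper, so $B_r^k$ has degree $(-2)^k$ on the plane. Its fiber through $0$ is in bijection with $\Phi_k(r)$. By Theorem 4, for almost every $r$ all points of this fiber have invertible derivative. Each contributes $\pm1$ to the degree, so there are at least $2^k$ of them. ■

### B.4. Proof of Proposition 12

**Proof** *One block.* The space $U(\{s\})$ contains $e_u-e_v$ for all neighbors $u,v$ of $s$. It therefore contains $\alpha_se_s+(1-\alpha_s)e_u$ for each neighbor $u$, where $\alpha_s=0.1N_s(s)\in(0,0.1)$.

For nonempty $X$, consider the graph formed by the grid edges that meet $X$, and let $Z$ be the vertex set of a component. The vectors just described on a spanning tree span a subspace of $\mathbb R^Z$ of dimension $|Z|-1$. There are two cases.

- If no two cells of $Z\cap X$ are adjacent, then $|Z\setminus X|\ge2$, because every cell has at least two neighbors.
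- If two such cells are adjacent, their common edge carries two independent vectors, so all of $\mathbb R^Z$ is spanned. Here $|Z\setminus X|\ge1$ unless $X=\mathcal S$.

Summing over components gives $\dim U(X)>|X|$ for $\emptyset\ne X\subsetneq\mathcal S$, and $U(\mathcal S)=\mathbb R^n$. So the model is regular and has one block.

*Not coherent.* Let $z$ equal $1$ and $-1$ on alternate rows of the grid. Every cell has a horizontal and a vertical neighbor, so $p_{s,a}\cdot z$ takes both signs at every state. Hence $P_qz=0$ for some $q>0$.

*Not simplicial.* Suppose that a set $\mathcal V$ of 26 points as in Definition 6 exists, and put $t(s,u)=o_s+p_{s,u}\in\mathcal V$. Then

$$t(s,u)-t(s,v)=0.9(e_u-e_v).$$

In an affinely independent set, a nonzero difference of two points determines both points. Diagonally adjacent cells $s,s'$ have two common neighbors $u,v$, so $t(s,u)=t(s',u)$. The neighbors of any cell $u$ are connected by diagonal steps. Thus $t(s,u)=t_u$ depends only on $u$, and $t_u-0.9e_u$ is constant on each color of the checkerboard.

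The two colors give 13 and 12 distinct points $t_u$. They share at most one point, since their nonzero differences have disjoint supports. This accounts for at least 24 points of $\mathcal V$.

The coordinate sum of $t_u$ is constant on each color. Choose a color for which it is smallest. For $s$ of the other color and a neighbor $u$, the point

$$o_s=(t_u-0.9e_u)-0.1N_s$$

has a coordinate sum smaller by one, so it is none of the points already counted. These points are distinct, because the distributions $N_s$ have distinct supports, and there are at least 12 of them. Hence $|\mathcal V|\ge36$, a contradiction. Theorem 7 completes the proof. ■
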